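# On the Number of Steps of the Householder Procedure for Discriminant Criteria

Claude

*Autonomous unpublished manuscript*

## Introduction:

Decell and Smiley [1] proposed to maximize a feature selection criterion one Householder transformation at a time. Let $0<k<n$, and let $\Psi(M)$ be a continuous function of the row space of a $k\times n$ matrix $M$ of rank $k$. When $H_1,\dots,H_{t-1}$ have been found, $H_t$ is any Householder matrix that maximizes
$$\Psi([I_k|0]H_tH_{t-1}\cdots H_1).$$
Tally [2] constructed a criterion for which this process stops short of the maximum. He also found the least number of Householder transformations that produce a prescribed row space. Together, his two results suggest a question. Suppose that $L$ well chosen transformations, and no fewer, reach a maximum. If the process is not trapped, how many steps does it need in comparison with $L$?

We answer this for the classical discriminant criteria. Let $S$ be symmetric and $\Sigma$ positive definite. Let $\lambda_1\ge\dots\ge\lambda_n$ be the roots of $\det(S-\lambda\Sigma)$, and let $\theta_1\ge\dots\ge\theta_k$ be those of $\det(MSM^T-\theta M\Sigma M^T)$. Put
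$$\Psi(M)=f(\theta_1)+\dots+f(\theta_k),$$
where $f$ has a continuous positive derivative on $[\lambda_n,\lambda_1]$. Let $\chi=\max f'/\min f'$ on that interval. When $S$ and $\Sigma$ are the between-class and within-class covariances, $f(\theta)=\theta$ gives Fisher's trace criterion, $\ln(1+\theta)$ gives Wilks' criterion, and $\theta/(1+\theta)$ gives Pillai's.

Let $\delta_t$ be the amount by which $\Psi$ falls short of its maximum after $t$ steps. Assume $\lambda_k>\lambda_{k+1}$, and put $\kappa=(\lambda_1-\lambda_n)/(\lambda_k-\lambda_{k+1})$. We prove that
$$\delta_t\le\varepsilon\delta_0\quad\text{whenever}\quad t\ge 24\,\chi\,L\,\log_2(6\kappa)\,\ln(1/\varepsilon).\tag{1}$$
This holds from every starting plane, and neither $k$ nor $n$ appears. Proposition 4 also gives a bound on the absolute error that needs no eigenvalue gap.

We then show that, already for $f(\theta)=\theta$, none of the factors $L$, $\log_2(6\kappa)$ and $\ln(1/\varepsilon)$ can be replaced by a smaller power of itself, even if the other two are raised to arbitrary fixed powers (Propositions 6 and 10). The factor $\log_2(6\kappa)$ requires the most work. Our examples test the factors one at a time, and we do not prove that a single family attains their product. We count exact maximization steps, not arithmetic operations.

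In the discrete analogue, where coordinates are exchanged and the criterion is M-concave with a unique maximum, the number of steps equals the distance to the maximum (Murota [3]). For the trace criterion, the corresponding exchange argument gives a contraction only in terms of the *current* distance to the maximum, which need not stay below $L$. The bounds for gradient ascent on subspaces, whose steps are much cheaper, grow linearly in $\kappa$ [4].

Near a maximum the process reduces to greedy rank one approximation for a Sylvester equation. That method has been proved to converge [5], with a geometric rate in each fixed dimension [6]. For symmetric Lyapunov equations with semidefinite right side, each step compresses the residual ([7], and the proof of Theorem 3.1 in [8]). Proposition 1 is a nonlinear counterpart of this fact. The combination of a rank with the logarithm of a condition number is familiar from singular value estimates for such equations [9].

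## Preliminaries:

Unless otherwise stated, matrices carry the Frobenius inner product and norm. The operator norm is $\|\cdot\|_{op}$, and $|x|$ is the length of a vector. A *plane* is a $k$-dimensional subspace of $R^n$.

**Definition 1.** For planes $P$ and $Q$, let $L(P,Q)=k-\dim(P\cap Q)$. A *step* from $P$ is a plane that maximizes $\Psi$ over $\{Q\mid L(P,Q)\le1\}$.

By [2, Proposition 5], $L(P,Q)$ is the least number of Householder transformations whose product carries $P$ to $Q$. Thus the process is a sequence of row spaces $P_0,P_1,\dots$, each a step from its predecessor. The map $P\mapsto\Sigma^{1/2}P$ preserves $L(P,Q)$, so we assume that $\Sigma=I$ and allow $P_0$ to be arbitrary. The maximizers of $\Psi$ are then the planes spanned by eigenvectors for $\lambda_1,\dots,\lambda_k$. Fix a maximizer $W$ with $L(P_0,W)=L$. We may assume $L\ge1$.

**Definition 2.** For a subspace $P$, let $\Pi_P$ be the orthogonal projection on $P$. Put $S_P=\Pi_PS|_P$ and $C_P=\Pi_{P^\perp}S|_P$. Let $\theta_j(P)$ be the $j$th largest eigenvalue of $S_P$.

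**Proposition 1.** If $Q$ is a step from $P$, then $\theta_j(Q)\ge\theta_j(P)$ for all $j$, and $\operatorname{rank}C_Q\le\operatorname{rank}C_P$.

**Proof:** Assume $Q\ne P$, and put $U=P\cap Q$ and $V=P+Q$. The plane $Q$ maximizes $\Psi$ among the hyperplanes of $V$. Since $f$ is strictly increasing, Cauchy's interlacing theorem gives $\theta_j(Q)=\theta_j(V)\ge\theta_j(P)$ for $j\le k$. Comparing traces, we see that the unit normal to $Q$ in $V$ is an eigenvector of $S_V$ for its least eigenvalue. Hence $C_Q=\Pi_{V^\perp}S|_Q$.

The plane $Q$ also maximizes $\Psi$ among the planes containing $U$. Let $v$ be the unit normal to $U$ in $Q$. If $v$ is rotated toward a unit vector $y\in Q^\perp$, the derivative of $\Psi$ is $2y^TC_Qf'(S_Q)v$. Therefore $C_Q$ annihilates $f'(S_Q)v$. This vector is not in $U$, because $v^Tf'(S_Q)v>0$. So the range of $C_Q$ is $C_QU=\Pi_{V^\perp}C_PU$, and the rank does not increase. ∎

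**Proposition 2.** Let $P=P_t$ and $\lambda_{k+1}\le\mu\le\lambda_k$. Then

i) $\operatorname{rank}C_P\le2L$;

ii) at most $L$ eigenvalues of $S_P$ are less than $\mu$;

iii) at most $3L$ eigenvalues of $S_{P^\perp}$ are greater than $\mu$.

**Proof:** The space $U=P_0\cap W$ has codimension $L$ in $P_0$ and in $W$. We have $SU\subset W$ and $\dim\Pi_{P_0^\perp}W=L$. Hence $C_{P_0}$ has rank at most $L$ on $U$, and at most $2L$ on $P_0$. By interlacing,
$$\theta_j(P_0)\ge\theta_j(U)\ge\lambda_{j+L}\qquad(j\le k-L).$$
By Proposition 1, the rank bound and the inequalities $\theta_j\ge\lambda_{j+L}$ pass to $P_t$. This gives i) and ii).

Let $S$ have $k_0\le k$ eigenvalues above $\mu$. Then $S_P$ has at least $k_0-L$. By i), the matrix $(S_P\oplus S_{P^\perp})-S$ has at most $2L$ positive eigenvalues. So $S_P\oplus S_{P^\perp}$ has at most $k_0+2L$ eigenvalues above $\mu$, and iii) follows. ∎

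## Estimate of the number of steps

**Definition 3.** Put $\omega=\lambda_1-\lambda_n$ and $\gamma=\lambda_k-\lambda_{k+1}$. For a plane $P$, put
$$\Delta=\operatorname{tr}S_W-\operatorname{tr}S_P,\qquad g=\max_{L(P,Q)\le1}\operatorname{tr}S_Q-\operatorname{tr}S_P .$$
Thus $0\le g\le\omega$.

**Proposition 3.** Let $P=P_t$ and $\Delta>0$. Then $g>0$ and $\Delta\le12Lg\log_2(4\omega/g)$. If $\gamma>0$, then also $\Delta\le24Lg\log_2(6\kappa)$.

**Proof:** Take unit vectors $u\in P$ and $w\in P^\perp$. Put $c=w^TSu$ and $d=u^TSu-w^TSw$. Replacing $u$ by another unit vector of $\operatorname{Span}\{u,w\}$ raises the trace by at most $g$. So the eigenvalues of $\begin{pmatrix}0&c\\c&-d\end{pmatrix}$ are at most $g$, that is,
$$d\ge-g,\qquad c^2\le g(g+d).\tag{2}$$
In particular $\theta_1(P^\perp)\le\theta_k(P)+g$. Let $\mu=\min\{\theta_1(P^\perp),\lambda_k\}$. Interlacing shows that $\lambda_{k+1}\le\mu\le\lambda_k$, and that the eigenvalues of $S_P-\mu$ and of $\mu-S_{P^\perp}$ are all at least $-g$. By Proposition 2, at most $4L$ of them are negative. Use eigenbases of these two matrices, and let $a_j$ and $b_i$ be the positive parts of their respective eigenvalues.

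With respect to $P\oplus P^\perp$, write
$$\Pi_W=\begin{pmatrix}I-E&X^T\\X&F\end{pmatrix}.$$
Then $0\preceq E,F\preceq I$, $X^TX=E-E^2$ and $XX^T=F-F^2$. In particular $\|X\|_{op}\le\frac12$. With $C=C_P$,
$$\begin{aligned}\Delta&=2\langle C,X\rangle-\operatorname{tr}(S_P-\mu)E-\operatorname{tr}(\mu-S_{P^\perp})F\\&\le4Lg+\sum_{i,j}\bigl(2c_{ij}x_{ij}-(a_j+b_i)x_{ij}^2\bigr).\end{aligned}\tag{3}$$
If $g=0$, then $C=0$ by (2), and (3) contradicts $\Delta>0$.

For $s\ge g$, let $C^{(s)}$ be the block of $C$ on which $a_j\le s$ and $b_i\le s$, extended by zeros. Its rank is at most $2L$. Hence (2) gives
$$\|C^{(s)}\|_{op}^2\le3gs,\qquad\|C^{(s)}\|^2\le6Lgs .$$
The terms of (3) with $s/2<\max(a_j,b_i)\le s$ therefore contribute at most $\sum c_{ij}^2/(a_j+b_i)\le12Lg$. Let $g\le s_0\le\omega$ and apply this with $s=2s_0,4s_0,\dots$. Since $a_j,b_i\le\omega$, we obtain
$$\Delta\le Lg\bigl(16+12\log_2(\omega/s_0)\bigr)+2\langle C^{(s_0)},X\rangle.\tag{4}$$

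For $s_0=g$, the last term is at most $2\cdot2L\cdot\sqrt3g\cdot\frac12<4Lg$. This proves the first estimate, and also the second when $g\ge\gamma$.

Suppose that $g<\gamma$. Computing $\operatorname{tr}S(\Pi_W-\Pi_P)$ in an eigenbasis of $S$ gives
$$\Delta\ge\gamma(k-\operatorname{tr}\Pi_W\Pi_P)=\gamma\operatorname{tr}E\ge\gamma\|X\|^2 .$$
For $s_0=\gamma$, the last term of (4) is then at most
$$\tfrac2\gamma\|C^{(\gamma)}\|^2+\tfrac\gamma2\|X\|^2\le12Lg+\Delta/2 .$$
Hence $\Delta\le Lg(56+24\log_2\kappa)\le24Lg\log_2(6\kappa)$. ∎

**Proposition 4.** Let $\Psi$ be one of the criteria of the Introduction, and let $0<\varepsilon<1$. The following hold however ties are broken.

i) If $\gamma>0$, then for every $t$
$$\delta_{t+1}\le\Bigl(1-\frac1{24\chi L\log_2(6\kappa)}\Bigr)\delta_t .$$
In particular (1) holds.

ii) With no assumption on $\gamma$, we have $\delta_t\le\varepsilon L\omega\max f'$ whenever
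$$t\ge24\chi L\log_2(52/\varepsilon)\ln(1/\varepsilon).$$

**Proof:** Since $\theta_j(P_t)\le\lambda_j$, we have $\delta_t\le\Delta\max f'$. Proposition 1, applied to the trace, shows that a plane attaining $g$ lowers no $\theta_j$. Hence $\delta_t-\delta_{t+1}\ge g\min f'$. Now i) follows from Proposition 3.

For ii), note that $\delta_0\le L\omega\max f'$, because $P_0$ and $W$ share $k-L$ dimensions. As long as $\delta_t>\varepsilon L\omega\max f'$, we have $\Delta>\varepsilon L\omega$. With $y=4\omega/g$, Proposition 3 gives $\varepsilon y\le48\log_2y\le52\sqrt y$. Thus $y\le(52/\varepsilon)^2$ and $\Delta\le24Lg\log_2(52/\varepsilon)$. Until the stated accuracy is reached, the contraction in i) therefore holds with $52/\varepsilon$ in place of $6\kappa$. ∎

## Construction of the examples

From now on $f(\theta)=\theta$ and $\Sigma=I$. An *example* is a matrix $S$ together with a plane $P_0$. An orthogonal change of coordinates makes $P_0$ the row space of $[I_k|0]$. All our lower bounds hold however ties are broken.

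**Definition 4.** Let $\mathcal D$ be a subset of a Euclidean space, with $0\in\mathcal D$, and let $\zeta\ge0$. A *$\zeta$-run* for $\mathcal D$ from $K$, of length $T$, is a sequence $X_0,\dots,X_T$ with $\|X_0-K\|\le\zeta$ such that, for each $t<T$, some $D_t\in\mathcal D$ satisfies
$$\|X_t-D_t\|^2\le\inf_{D\in\mathcal D}\|X_t-D\|^2+\zeta^2,\qquad\|X_{t+1}-(X_t-D_t)\|\le\zeta .$$

**Definition 5.** Let $\mathcal R$ be the set of $N\times N$ matrices of rank at most one. For positive diagonal matrices $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_j)$, put
$$\|X\|_w^2=\sum_{i,j}(a_i+b_j)x_{ij}^2 .$$

**Proposition 5.** Suppose that every $0$-run for $\mathcal R$ from $R$, of length $T$ and in the norm $\|\cdot\|_w$, has $\|X_T\|_w^2>\varepsilon\|R\|_w^2$. Then there is an example with $n=2k=2N$,
$$L=\operatorname{rank}R,\qquad\kappa=\frac{\max a_i+\max b_j}{\min a_i+\min b_j},\qquad\delta_T>\varepsilon\delta_0 .$$

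**Proof:** Let $S=B\oplus(-A)$ and $P(X)=\{(x,Xx)\mid x\in R^N\}$. The only maximizer is $P(0)$, and $L(P(X),P(Y))=\operatorname{rank}(X-Y)$. The plane $P(X)$ falls short of the maximum by
$$\operatorname{tr}BX^TX(I+X^TX)^{-1}+\operatorname{tr}AX(I+X^TX)^{-1}X^T .$$
This number lies between $\|X\|_w^2/(1+\|X\|_{op}^2)$ and $\|X\|_w^2$.

Start at $P(sR)$. Suppose that, for a sequence of values $s\to0$, some choice of steps gives $\delta_T\le\varepsilon\delta_0$. Since $\delta_t\le\delta_0=O(s^2)$, the planes $P_t$ tend to $P(0)$. Hence $P_t=P(sX_t)$ with $X_t$ bounded. Pass to a subsequence on which $X_t\to R_t$ for all $t\le T$.

Then $R_t-R_{t+1}\in\mathcal R$. Comparing $P_{t+1}$ with $P(s(X_t-D))$ gives $\|R_{t+1}\|_w\le\|R_t-D\|_w$ for every $D\in\mathcal R$. So $(R_t)$ is a $0$-run with $\|R_T\|_w^2\le\varepsilon\|R\|_w^2$, a contradiction. ∎

**Proposition 6.**

i) For every $L$ there is an example with $\kappa=1$ and $\delta_t\ge(1-t/L)\delta_0$ for all $t$.

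ii) For every $T\ge1$ there is an example with $n=4$, $k=L=2$, $\kappa=4$ and $\delta_T>82^{-T}\delta_0$.

**Proof:** For i), take $n=2k=2L$, $S=\Pi_W$ and $P_0=W^\perp$. Then $\dim(P_t\cap W^\perp)\ge L-t$, so $\Psi(P_t)\le t$.

For ii), take $A=B=\operatorname{diag}(4,1)$, $x=(\sqrt2,\pm1)^T$ and
$$R^\pm=\begin{pmatrix}1/4&\pm\sqrt2/5\\\pm\sqrt2/5&1/2\end{pmatrix}.$$
Let $u,v$ be unit vectors, with $\alpha=u^TAu$ and $\alpha'=v^TAv$. Subtracting the best multiple of $uv^T$ lowers $\|R^\pm\|_w^2$ by $(x\cdot u)^2(x\cdot v)^2/(\alpha+\alpha')$. Put $y=(\alpha+2)/\sqrt\alpha\ge2\sqrt2$. The Cauchy–Schwarz inequality gives
$$(x\cdot u)^2\le2\alpha\,x^T(A+\alpha)^{-1}x=\frac{6y\sqrt\alpha}{y^2+1}\le\frac43\sqrt{2\alpha}.$$
Equality holds throughout exactly when $u$ is parallel to $(1,\pm\sqrt2)^T$. The same applies to $v$, and $\alpha+\alpha'\ge2\sqrt{\alpha\alpha'}$. So the unique best approximation to $R^\pm$ in $\mathcal R$ is $\frac23uu^T$ for this $u$. The remainder is $R^\mp/9$, and Proposition 5 applies. ∎

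It remains to treat $\log\kappa$. Widely separated weights confine the approximation, nearly, to triangular matrices. In that setting we build a matrix of small rank which the process turns into many independent copies of a given matrix.

**Definition 6.** Let $\mathcal N$ be the set of lower triangular members of $\mathcal R$. If $D\in\mathcal N$ has a nonzero $j$th column, then its rows before the $j$th vanish.

**Proposition 7.** Let $\pi$ be an orthogonal projection, and let $\mathcal D_0\subset\mathcal D$ contain $0$ and lie in the range of $\pi$. Suppose that, for each $D\in\mathcal D$, some member of $\mathcal D_0$ is within $\eta\|D\|$ of $\pi D$. Let $(X_t)$ be a $\zeta$-run for $\mathcal D$ from $K=\pi K$, of length at most $T$, where $T\ge1$. If $\|X_t\|\le\Gamma$ for all $t$ and $18\eta\Gamma^2\le\zeta^2\le\Gamma^2$, then $(\pi X_t)$ is a $3T\zeta$-run for $\mathcal D_0$ from $K$.

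**Proof:** Comparison with $D=0$ gives $\|X_t-D_t\|\le\sqrt2\,\Gamma$, and so $\|D_t\|\le3\Gamma$. Choose $D_t^0\in\mathcal D_0$ within $3\eta\Gamma\le\zeta$ of $\pi D_t$. Then $\|\pi X_t-D_t^0\|^2\le\|\pi(X_t-D_t)\|^2+\zeta^2$. With $\pi'=I-\pi$, it follows that every $D\in\mathcal D_0$ satisfies
$$\|\pi X_t-D_t^0\|^2+\|\pi'(X_t-D_t)\|^2\le\|\pi X_t-D\|^2+\|\pi'X_t\|^2+2\zeta^2 .$$
Taking $D=D_t^0$ gives $\|\pi'X_{t+1}\|\le\|\pi'X_t\|+3\zeta$. Hence $\|\pi'X_t\|\le(3t+1)\zeta$. The same display now shows that $D_t^0$ is optimal to within $(3T\zeta)^2$. Finally, $\|\pi X_{t+1}-(\pi X_t-D_t^0)\|\le2\zeta$. ∎

**Proposition 8.** There are constants $C$ and $0<\beta<1$ with the following property. Let $m\ge1$, and name the standard basis of $R^{2m+5}$, in order,
$$p_0,q_0,p_1,q_1,\dots,p_m,q_m,e_1,e_2,e_3 .$$
Then there are matrices $D_t=u_tv_t^T\in\mathcal N$, for $1\le t\le3m+1$, with $|v_t|=1$, $1\le|u_t|\le e^{Cm}$ and $u_t$ orthogonal to every $p_i$, such that

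i) $F=\sum_tD_t$ vanishes outside the column $p_0$ and the last three rows;

ii) $2\langle\sum_{s>t}D_s,\,D-D_t\rangle\le\frac12\|D-D_t\|^2$ for all $t$ and all $D\in\mathcal N$;

iii) if $3i<t\le3i+3$, then $v_t\in\operatorname{Span}\{p_i,q_i,p_{i+1}\}$ and $|v_t\cdot q_i|\ge\frac12$, where $p_{m+1}=0$;

iv) $(I-v_{3i}v_{3i}^T)\cdots(I-v_1v_1^T)p_0=\beta^ip_i$ for $1\le i\le m$.

**Proof:** Let $\mathcal E=\operatorname{Span}\{e_1,e_2,e_3\}$. Let $\sigma$ be a large absolute constant, and put $\Lambda=\sigma^{3/2}$. For $i=m,m-1,\dots,0$ we construct
$$F_i=z_ip_i^T+y_iq_i^T+G_i .$$
Here $y_i\in\mathcal E$, and $z_i=z_i'+z_i''$ with $z_i'\in\operatorname{Span}\{q_i,\dots,q_{m-1}\}$ and $z_i''\in\mathcal E$. The matrix $G_i$ is supported in the last three rows and in the columns after $q_i$. We maintain the conditions
$$\begin{gathered}|z_i'|\le\min\{|z_i|/10,\ \operatorname{dist}(z_i'',\operatorname{Span}\{y_i\})\},\qquad|y_i|\le2|z_i|,\\\|G_i\|\le2|z_i|/\sigma,\qquad z_i\cdot q_i\ge|z_i|/(2\Lambda)\ \text{ if }i<m.\end{gathered}\tag{5}$$
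Begin with $z_m=y_m=e_1$, $G_m=0$ and $D_{3m+1}=F_m$.

Given $F_i$, drop the subscript from $z$ and $y$, and put $\rho=|z|$, $p=p_{i-1}$, $q=q_{i-1}$. Let $z^\circ$ be the component of $z''$ orthogonal to $y$. Put $h=-|z'|^2z^\circ/|z^\circ|^2$, or $h=0$ if $z'=0$. By (5), $|h|\le|z'|$. Choose a unit vector $e\in\mathcal E$ orthogonal to $z''$ and $y$, and define
$$u=z'+h+\Lambda\rho e,\qquad v=(\sigma+\sigma^{-1})p-\sigma q-p_i,$$
$$J=\sigma\rho\,qp^T+\sigma z(p+q)^T,\qquad F_{i-1}=F_i+J+uv^T .$$
Then $u$ is orthogonal to $z$ and $y$, and $z-u\in\mathcal E$. So $F_{i-1}$ has the required form, with
$$y_{i-1}=\sigma(z-u),\qquad G_{i-1}=(z-u)p_i^T+yq_i^T+G_i,$$
$$z_{i-1}=\sigma\rho q+(2\sigma+\sigma^{-1})z-(1+\sigma^{-2})y_{i-1}.$$

As $\sigma\to\infty$, uniformly under (5), both $|z_{i-1}|$ and $|y_{i-1}|$ are asymptotic to $\sigma\Lambda\rho$, and $\|G_{i-1}\|$ is asymptotic to $\Lambda\rho$. The direction of $y_{i-1}$ tends to $-e$. Thus, for large $\sigma$,
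$$z_{i-1}\cdot q=\sigma\rho,\qquad|z_{i-1}'|\le1.1\sigma\rho,\qquad\operatorname{dist}(z_{i-1}'',\operatorname{Span}\{y_{i-1}\})\ge1.9\sigma\rho .$$
These estimates give (5) for $i-1$.

Let $D_{3i-2}=uv^T$. Let $D_{3i-1}$ and $D_{3i}$ be the larger and the smaller term of the singular value decomposition of $J$. All three lie in $\mathcal N$ and have the stated size. Since $F=F_0$, i) holds.

In the orthonormal bases $(q,z/\rho)$ and $(p,q)$, the matrix of $J$ is $\sigma\rho\begin{pmatrix}1&0\\1&1\end{pmatrix}$. Its singular values have ratio less than $0.39$. The entries of its unit singular vectors exceed $\frac12$ in absolute value, and the row $q$ of each of its two terms has length at least $\sigma\rho/2$. Together with the formulas for $v$ and $F_m$, this gives iii).

Projection onto $v^\perp$ sends $p$ to a vector whose $p_i$ coordinate is $\beta=(\sigma+\sigma^{-1})/|v|^2$. The next two projections delete the $p$ and $q$ coordinates. This gives iv).

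For ii), say that $Y$ *costs* $c$ at time $t$ if $2\langle Y,D-D_t\rangle\le c\|D-D_t\|^2$ for all $D\in\mathcal N$. Costs add. We use two rules.

(a) If $u_t^TY=0$ and $Yv_t=0$, then $Y$ costs $\|Y\|/\|D_t\|$. Indeed, by the Eckart–Young theorem, $D_t$ is a best rank one approximation to $D_t+(\|D_t\|/\|Y\|)Y$.

(b) If $\langle Y,D-D_t\rangle\ne0$ forces $\|D-D_t\|\ge b$, then $Y$ costs $2\|Y\|/b$.

At times $3i-1$ and $3i$ the remaining sums are $D_{3i}+F_i$ and $F_i$. By (a), $D_{3i}$ costs $0.39$ at the first of these times. If $D$ has a nonzero column after $q$, then its row $q$ vanishes. Since $\|F_i\|\le3\rho$, rule (b) with $b=\sigma\rho/2$ shows that $F_i$ costs $12/\sigma$ at both times.

At time $3i-2$ the remaining sum is
$$F_i+J=\bigl[z(\sigma p+\sigma q+p_i)^T+yq_i^T\bigr]+\sigma\rho\,qp^T+G_i .$$
The bracket has norm at most $2\sigma\rho$, and by (a) it costs $2/\Lambda$. If the row $q$ of $D$ is nonzero, then its column $p_i$ vanishes, and $\|D-uv^T\|\ge\Lambda\rho$. So the middle term costs $2\sigma/\Lambda$. If $i<m$ and $D$ has a nonzero column after $q_i$, then its row $q_i$ vanishes, and $\|D-uv^T\|\ge\sigma\rho/(2\Lambda)$ by (5). So $G_i$ costs $8\Lambda/\sigma^2$; recall that $G_m=0$.

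At the last time nothing remains. For large $\sigma$, each total cost is at most $\frac12$. ∎

**Proposition 9.** For each integer $\ell\ge0$ there is a constant $c$ with the following property. For every $m\ge2$ there is a lower triangular matrix $K$, of order at most $cm^\ell$ and rank at most $4^\ell$, with $2\le\|K\|\le e^{cm}$, such that every $e^{-cm}$-run for $\mathcal N$ from $K$ of length less than $m^\ell$ ends at a matrix of norm at least $1$.

**Proof:** For $\ell=0$ take $K=(2)$. Suppose that $K$, of order $N$ and rank $r$, has been found for $\ell$. The constants implied by $O(\cdot)$ below depend only on $\ell$.

Apply the Gram–Schmidt process to the rows of $K$, from the top down, to obtain orthonormal vectors $y_1,\dots,y_r$. With $x_\nu=Ky_\nu$ we have $K=\sum_\nu x_\nu y_\nu^T$, and each term is lower triangular. This decomposition is standard in nest algebras [10].

Arrange a larger index set in consecutive blocks
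$$I_0,\ Q_0,\ I_1,\ Q_1,\ \dots,\ I_m,\ Q_m,\ E .$$
Each $I_i$ has $N$ indices, each $Q_i$ has $r$, and $E$ has $3r$. Write $x^{(i)}$ for a vector $x\in R^N$ placed in $I_i$.

For each $\nu\le r$, make a copy of the matrices of Proposition 8. In this copy $p_i$ is $y_\nu^{(i)}$, $q_i$ is the $\nu$th coordinate vector of $Q_i$, and $e_1,e_2,e_3$ are the $\nu$th triple of coordinate vectors of $E$. Multiply the copy by $\Theta^{r-\nu}$, where $\Theta=4r(1+\|F\|)$. List the matrices of the first copy, then those of the second, and so on, as
$$D_t=u_tv_t^T,\qquad|v_t|=1,\qquad1\le t\le T_0=r(3m+1).$$
Put $F^{(t)}=\sum_{s>t}D_s$.

Compression to the rows $q_i,e_j$ and the columns $p_i,q_i$ of one copy preserves $\mathcal N$. Hence Proposition 8 ii) remains valid for that copy. The later copies are orthogonal to it on both sides, and by rule (a) they cost $\frac14$ in all. Thus
$$2\langle F^{(t)},D-D_t\rangle\le\tfrac34\|D-D_t\|^2\qquad(D\in\mathcal N).\tag{6}$$

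So far the rows in the blocks $I_j$ are zero. We now fill them. Put
$$Z_0=\sum_{j=1}^m\sum_{\nu=1}^r\beta^{-j}x_\nu^{(j)}(y_\nu^{(0)})^T,\qquad Z_t=Z_{t-1}-w_tv_t^T,$$
where $w_t$ is defined as follows. If the position of $D_t$ within its copy lies in $(3i,3i+3]$, then $w_t$ equals $Z_{t-1}v_t$ on $I_{i+1},\dots,I_m$ and is zero elsewhere.

When $D_t$ belongs to copy $\nu$, the part of $w_t$ in $I_j$ is a multiple of $x_\nu^{(j)}$. Since $x_\nu y_\nu^T$ is triangular, Proposition 8 iii) shows that $w_tv_t^T$ is triangular. By Proposition 8 iv), $Z_{T_0}$ consists of one copy of $K$ in each diagonal block $I_1,\dots,I_m$, and is zero elsewhere. Each step projects some rows orthogonally, so
$$2\le\|Z_t\|\le\Gamma:=\|Z_0\|=e^{O(m)} .$$

For $0<\tau\le1/(64\Gamma)$, put
$$K_t=F^{(t)}+\tau Z_t,\qquad\tilde D_t=K_{t-1}-K_t=(u_t+\tau w_t)v_t^T\in\mathcal N .$$
Our new matrix is $K^*=K_0/\tau$. It is lower triangular of order $O(m^{\ell+1})$. Its rows outside $E$ lie in the span of the vectors $y_\nu^{(0)}$, so its rank is at most $4r$.

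We claim that, for $D\in\mathcal N$ and $V=D-\tilde D_t$,
$$2\langle K_t,V\rangle\le\tfrac78\|V\|^2+3\tau^2\Gamma^2\|V\| .\tag{7}$$
Applying (6) to $D$ with its rows in $I_0,\dots,I_m$ set to zero gives $2\langle F^{(t)},V\rangle\le\frac34\|V\|^2$. It remains to bound $2\tau\langle Z_t,V\rangle$.

Case i) $\|V\|\ge\frac14$. Then $2\tau\langle Z_t,V\rangle\le8\tau\Gamma\|V\|^2\le\frac18\|V\|^2$, and (7) follows.

Case ii) $\|V\|<\frac14$. Let $i$ be as in the definition of $w_t$. By Proposition 8 iii), the column $q_i$ of $D$ is nonzero. So $D$, like $\tilde D_t$, vanishes on the rows in $I_0,\dots,I_i$. On the rows in the remaining blocks $I_j$ we have $Z_tv_t=0$.

Write $D=ab^T$ with $|b|=1$. Let $a_I$ be the part of $a$ in the blocks $I_j$, and let $b_\perp=(I-v_tv_t^T)b$. Then $\langle Z_t,V\rangle=a_I^TZ_tb_\perp$, and
$$|a_I|\le\tau\Gamma+\|V\|,\qquad|a|\,|b_\perp|\le\|V\|,\qquad|a|\ge\tfrac34 .$$
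Thus $2\tau\langle Z_t,V\rangle\le\frac83\tau\Gamma(\tau\Gamma+\|V\|)\|V\|$, and (7) follows again.

Now let $(X_t)$ be a $\tau^2$-run from $K_0$, and put $d_t=\|X_t-K_t\|$. Suppose that the run subtracts $\tilde D_t+V$ from $X_{t-1}$. Comparing this choice with $\tilde D_t$ and using (7), we get
$$\tfrac18\|V\|^2\le(2d_{t-1}+3\tau^2\Gamma^2)\|V\|+\tau^4 .$$
Hence $d_t\le d_{t-1}+\|V\|+\tau^2\le17d_{t-1}+28\tau^2\Gamma^2$. Since $T_0=O(m)$, it follows that $d_t\le e^{c_1m}\tau^2$ for $t\le T_0$, with $c_1$ independent of $m$ and $\tau$.

After rescaling, every $\tau$-run from $K^*$ stays within $\zeta=e^{c_1m}\tau$ of $K_t/\tau$ for $t\le T_0$. Choose $\tau=e^{-c_2m}$, with $c_2$ so large that $\tau\le1/(64\Gamma)$ and $3m^{2\ell+2}\zeta\le e^{-cm}$. Since $\|K_t/\tau\|\ge\|Z_t\|\ge2$, a $\tau$-run of length at most $T_0$ ends at norm at least $1$.

Consider a longer $\tau$-run, of length less than $m^{\ell+1}$. From time $T_0$ on it is a $\zeta$-run from $Z_{T_0}$. Let $\pi$ retain only the diagonal blocks $I_1,\dots,I_m$. A member of $\mathcal N$ is nonzero in at most one of them. By Proposition 7 with $\eta=0$, the projected sequence is a $3m^{\ell+1}\zeta$-run for the members of $\mathcal N$ supported in a single one of these blocks.

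Some block receives fewer than $m^\ell$ of the subtractions. Record this block before each subtraction that it receives, and once more at the end. Adding the intervening errors shows that the record is a $3m^{2\ell+2}\zeta$-run from $K$. By the induction hypothesis it ends at norm at least $1$. Finally $2\le\|K^*\|\le e^{O(m)}$, so a sufficiently large new constant $c$ completes the induction. ∎

**Proposition 10.** For each $\ell\ge1$ there is a constant $C$ such that, for every $m\ge2$, there is an example with
$$L\le4^\ell,\qquad\ln\kappa\le Cm^{\ell+1},\qquad\delta_t>e^{-Cm}\delta_0\quad\text{for all }t<m^\ell .$$
Consequently, if $0\le a<1$ and $b\ge0$, there is no function $\phi$ such that $t\ge\phi(L)(\log_26\kappa)^a(\ln1/\varepsilon)^b$ always implies $\delta_t\le\varepsilon\delta_0$.

**Proof:** Take $K$, of order $N$, and $c$ from Proposition 9. For $h>1$ put
$$a_i=h^{2i+1},\qquad b_j=h^{2j},\qquad R=A^{-1/2}K .$$
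Let $\pi$ take the lower triangular part of a matrix. For every $Y$,
$$\begin{gathered}\|A^{1/2}\pi Y\|^2\le\|\pi Y\|_w^2\le(1+h^{-1})\|A^{1/2}\pi Y\|^2,\\\|A^{1/2}(Y-\pi Y)\|^2\le h^{-1}\|Y\|_w^2 .\end{gathered}\tag{8}$$

Let $0\ne D\in\mathcal R$. Write $A^{1/2}D=s\,xy^T$, with $x,y$ unit vectors and $0<s\le\|D\|_w$. Let $i$ be the first index for which $|(x_1,\dots,x_i)|\ge h^{-1/4}$. Then $s\,|(x_1,\dots,x_{i-1})|\le h^{-1/4}\|D\|_w$, and the second line of (8) gives $s\,|(y_{i+1},\dots,y_N)|\le h^{-1/4}\|D\|_w$. Set to zero the rows of $D$ before $i$ and the columns after $i$. The result lies in $\mathcal N$ and is within $2h^{-1/4}\|D\|_w$ of $\pi D$ in the norm $\|\cdot\|_w$.

Put $\Gamma=2e^{cm}$ and $\zeta=e^{-cm}/(6m^\ell)$. Choose $h=e^{O(m)}$ so that $36h^{-1/4}\Gamma^2\le\zeta^2$. Let $(X_t)$ be a $0$-run for $\mathcal R$ from $R$, in the norm $\|\cdot\|_w$, of length $T=m^\ell-1$. Then $\|X_t\|_w\le\|R\|_w\le\Gamma$. By Proposition 7, $(\pi X_t)$ is a $\frac12e^{-cm}$-run for $\mathcal N$ in that norm.

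Multiplication by $A^{1/2}$ preserves $\mathcal N$. By (8), passing to $(A^{1/2}\pi X_t)$ and the Frobenius norm adds at most $\Gamma^2/h$ to the error in the optimality condition. So $(A^{1/2}\pi X_t)$ is an $e^{-cm}$-run from $K$. Proposition 9 gives
$$\|X_T\|_w^2\ge1>\|R\|_w^2/(2\Gamma^2).$$
Proposition 5 now supplies the example, with $\ln\kappa=(2N-2)\ln h=O(m^{\ell+1})$.

For the last assertion, take $\varepsilon=e^{-Cm}$. Since $L\le4^\ell$, the supposed bound would give $m^\ell=O(m^{a(\ell+1)+b})$ as $m\to\infty$. This is false when $\ell>(a+b)/(1-a)$. ∎
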